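# Pulse-Code Modulation Is Exactly Optimal for Uniform Quantized Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamming compressed sensing recovers the entries of a fixed dense unit vector to accuracy $1/k$ from $O(k^2\log n)$ random 1-bit measurements. We determine the exact cost of serving all signals of the Euclidean unit ball with one device. Whatever linear measurements, scalar quantizers and decoder are used, the device needs at least $n(k-1)$ comparators and $n\log_2k$ bits. Pulse-code modulation attains both bounds, and no other set of thresholds attains either. Thus not one bit can be saved, although the ball has only $O(k^2\log n)$ bits of entropy at this accuracy. The proof rests on a new plank-type theorem, which attaches to every hyperplane arrangement an ellipsoid of undetectable displacements. For an arbitrary error norm, this ellipsoid yields a convex program. Up to halving the tolerance, the program gives the optimal number of bits within a constant factor and the optimal number of comparators within a factor $O(\log\log n)$.

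## I. Introduction

The simplest way to digitize a signal is pulse-code modulation (PCM). Each entry of $x\in[-1,1]^n$ is compared with $k-1$ equally spaced thresholds and is thereby located within $1/k$. This takes $n(k-1)$ comparators and $n\log_2k$ bits.

For signals in the Euclidean unit ball $B$, PCM looks very wasteful, since most entries never reach most thresholds. Rounding $kx$ toward zero gives an integer vector of $\ell_1$ norm at most $k^2$, so an unrestricted encoder needs only $\log_2\binom{2n+k^2}{k^2}$ bits. We ask how much of this saving can be realized by mixing the entries linearly before quantizing them.

### A. Compressed sensing

For sparse signals, linear mixing greatly reduces the number of measurements [2]. For the whole ball it does not. By Stechkin's width formula [3], recovery within $1/k$ in the $\ell_\infty$ norm takes at least $n(1-k^{-2})$ real measurements. This bound says nothing about their precision, which is what determines the cost of a converter.

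### B. Quantized compressed sensing

Quantized compressed sensing [4] passes each measurement through a scalar quantizer. The case of one bit per measurement was introduced in [5], and the number of comparators is studied as a resource in [6].

The standard lower bounds for arbitrary designs count the cells of a hyperplane arrangement [7], [8]. For our problem, counting gives $\Omega(k\sqrt n)$ comparators and $n\log_2(k/\sqrt n)-O(n)$ bits. Chen, Mazumdar and Yuan [9] recently went beyond counting by constructing indistinguishable signals. Their bounds concern Euclidean error and random designs, and hold up to logarithmic factors.

### C. Hamming compressed sensing and uniform recovery

Zhou and Tao [1] posed the problem of *quantized recovery*: find the $k$-level quantization of a possibly dense signal directly from quantized measurements. Their method, Hamming compressed sensing (HCS), decodes each entry separately. Their argument shows that $O(k^2\log(n/\eta))$ random signs locate all entries of a fixed unit vector within $1/k$, with probability $1-\eta$. They emphasize the resulting trade-off between sampling rate and resolution.

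We find the optimal trade-off for a device that must work for every signal. Suppose that its $j$th measurement is quantized to $L_j$ levels. The results are as follows.

1. Recovering every $x\in B$ within $1/k$ in each entry requires
$$\sum_j(L_j-1)\ge n(k-1)\qquad\text{and}\qquad\prod_jL_j\ge k^n .$$
Equality in either bound forces the thresholds to be those of PCM (Theorems 2 and 3). At $k=\sqrt n$, the bounds recalled above give order $n$ for both costs. The true values are $n^{3/2}-n$ comparators and $\frac12n\log_2n$ bits.

2. In the model of [1], with signs of linear measurements of unit vectors, the optimal number of measurements for uniform recovery is $\Theta(nk)$ (Corollary 2).

3. For every error norm, both costs are characterized, within the factors stated in the abstract, by a convex program over inscribed ellipsoids (Theorem 4).

The main tool is Theorem 1. The plank theorems of Bang [10] and Ball [11] show that $N$ hyperplanes leave a ball of radius $1/(N+1)$ in $B$ uncut, which gives only $N\ge k-1$. We look for an uncut segment instead, and gain exactly the factor $n$.

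Several ingredients are borrowed. We use Bang's sign argument in the volume-preserving form of Bakaev and Polyanskii [12]. Combining that argument with a Bessel inequality goes back to Nazarov [13]. Our change of coordinates is a regularized form of the normalization of Tyler [14] and Forster [15]. The closest work in method concerns slicing the edges of the hypercube. There Yehuda and Yehudayoff [16] use Bang's lemma, and Xie [17] combines regularized normalizations with a related maximization to prove the bound $n^{1-o(1)}$. What is new here is a normalization under which the argument loses nothing, for any number of hyperplanes.

Section II proves Theorem 1. Section III treats entrywise recovery and Section IV treats general norms. Section V works out three cases, and Section VI concludes.

## II. Quantized Measurements

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $C$ denotes absolute constants. An *encoder* is a map
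$$A(x)=\big(Q_1(\langle\phi_1,x\rangle),\dots,Q_m(\langle\phi_m,x\rangle)\big).$$
The vectors $\phi_j\ne0$ are arbitrary. The quantizer $Q_j$ splits $\mathbb R$ into $L_j$ intervals at $L_j-1$ arbitrary thresholds, and reports the interval containing its input. Each threshold defines an affine hyperplane, which we call a *comparator*. There are $N=\sum_j(L_j-1)$ comparators.

### A. Balanced coordinates

**Lemma 1 (Balance).** *There is a positive semidefinite matrix $M$ such that, with $S=(I+M)^{-1/2}$ and $a_j=S\phi_j/\|S\phi_j\|$,*
$$M=\sum_{j=1}^m(L_j-1)\,a_ja_j^T. \tag{1}$$

*Proof.* The right side is a continuous function of $M$. It maps the compact convex set $\{M\succeq0:\operatorname{tr}M=N\}$ into itself. Brouwer's theorem gives a fixed point. ∎

Fix such an $M$ and substitute $x=S\xi$. Comparator $t$ becomes the zero set of
$$c_t(\xi)=\langle b_t,\xi\rangle-\beta_t,$$
where $b_t=\pm a_j$ for the corresponding measurement $j$. Thus $\|b_t\|=1$ and $M=\sum_tb_tb_t^T$. We are free to change the sign of any $c_t$.

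### B. Consistency

Given $h\in\mathbb R^n$, we seek signals $x+h$ and $x-h$ with the same code. Put $u=S^{-1}h$, and choose the signs of the $c_t$ so that $w_t:=\langle b_t,u\rangle\ge0$. Then
$$c_t(\xi\pm u)=c_t(\xi)\pm w_t. \tag{2}$$
Call $t$ *transversal* if $w_t>0$. For $\zeta\in\mathbb R^n$ and a sign vector $\sigma$ indexed by the transversal comparators, define
$$v_\sigma=\sum_t\sigma_tw_tb_t,\qquad \Psi_\zeta(\sigma)=\tfrac12\|\zeta+v_\sigma\|^2-\sum_t\sigma_tw_t\beta_t .$$
The next lemma is Bang's [10].

**Lemma 2 (Margins).** *Let $\sigma$ maximize $\Psi_\zeta$, and put $\xi=\zeta+v_\sigma$. Then $\sigma_tc_t(\xi)\ge w_t$ for every transversal $t$. If equality holds for $t$, flipping $\sigma_t$ gives another maximizer. Moreover, $c_t(\xi+u)\,c_t(\xi-u)\ge0$ for every comparator $t$.*

*Proof.* Flipping $\sigma_t$ changes $\Psi_\zeta$ by $2w_t(w_t-\sigma_tc_t(\xi))$. This gives the first two claims. The last follows from (2). ∎

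The balance condition controls the size of these two points.

**Lemma 3 (Containment).** *For every $\sigma$ and every $\varepsilon\in\{-1,1\}$,*
$$\|S(v_\sigma+\varepsilon u)\|\le\|(I+M)h\|.$$
*Equality is possible only if $\sigma_t=\varepsilon$ for all transversal $t$.*

*Proof.* Define $U:\mathbb R^n\to\mathbb R^n\times\mathbb R^N$ by $Ue=\big(Se,(\langle b_t,Se\rangle)_t\big)$. Since $U^TU=S(I+M)S=I$, this map is an isometry.

Let $z=(\varepsilon u,(\sigma_tw_t)_t)$, with zero entries at the non-transversal comparators. Then
$$U^Tz=S(v_\sigma+\varepsilon u),\qquad \|z\|^2=u^T(I+M)u=\|(I+M)h\|^2 .$$
The inequality follows. Equality requires $z=Ue$ for some $e$. In that case $Se=\varepsilon u$, so $\sigma_tw_t=\varepsilon w_t$. ∎

**Theorem 1 (Undetectable displacements).** *Let $A$ be any encoder and let $M$ satisfy (1). For every $h$ with $\theta:=\|(I+M)h\|<1$,*
$$\operatorname{vol}\{x:\ x\pm h\in B,\ A(x+h)=A(x-h)\}\ \ge\ (1-\theta)^n\operatorname{vol}B .$$

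*Proof.* Order the sign vectors, let $\sigma(\zeta)$ be the first maximizer of $\Psi_\zeta$, and put $F(\zeta)=\zeta+v_{\sigma(\zeta)}$. This map is a translation on each of finitely many Borel sets. It is injective: by Lemma 2, the signs of the $c_t(F(\zeta))$ determine $\sigma(\zeta)$, and hence $\zeta$. So $F$ preserves volume, as observed in [12].

The points $x=SF(S^{-1}z)$ with $\|z\|\le1-\theta$ therefore form a set of volume $(1-\theta)^n\operatorname{vol}B$. For each of them, $x\pm h=z+S(v_\sigma\pm u)$ lies in $B$ by Lemma 3. By Lemma 2, no comparator has $x+h$ and $x-h$ strictly on opposite sides. Outside a null set of $x$, neither point lies on a comparator, and then their codes agree. ∎

## III. $k$-level Reconstruction

Let $\Omega$ be an origin-symmetric convex body. We say that $A$ *recovers within $\Omega$* if some decoder $R$ satisfies $x-R(A(x))\in\Omega$ for all $x\in B$. To treat several costs together, set
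$$\operatorname{cost}_p(A)=\sum_jf_p(L_j),\qquad f_p(L)=\frac{L^p-1}{p},\qquad f_0(L)=\log L .$$
Then $\operatorname{cost}_1$ is the number of comparators and $\operatorname{cost}_0$ is the rate in nats.

### A. Quantized recovery bound

We use a standard form of Jensen's inequality. If $X$ is symmetric and $f$ is convex on an interval containing its spectrum, then
$$\operatorname{tr}f(X)\ge\sum_if(X_{ii}). \tag{3}$$
This follows by expanding each $e_i$ in an eigenbasis of $X$. For strictly convex $f$, equality forces $X$ to be diagonal. For concave $f$ the inequality is reversed.

**Proposition 1 (Cost of an ellipsoid).** *Suppose that $A$ recovers within $\Omega$, and let $E=(I+M)^{-1}$. Then $0\prec E\preceq I$ and $EB\subset\Omega$. For every $p\le1$,*
$$\operatorname{cost}_p(A)\ge\operatorname{tr}f_p(E^{-1}).$$

*Proof.* Let $\|E^{-1}h\|<1$. Theorem 1 gives signals $x\pm h\in B$ with a common reconstruction $\hat x$. Both $x+h-\hat x$ and $\hat x-x+h$ lie in $\Omega$, so their average $h$ does too. Since $\Omega$ is closed, $EB\subset\Omega$.

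Let $W$ have rows $\sqrt{L_j-1}\,a_j^T$. Then $M=W^TW$, and $I_m+WW^T$ has diagonal entries $L_j$. The matrices $W^TW$ and $WW^T$ have the same nonzero eigenvalues. As $f_p$ is concave and $f_p(1)=0$,
$$\operatorname{tr}f_p(I_n+M)=\operatorname{tr}f_p(I_m+WW^T)\le\sum_jf_p(L_j).\qquad∎$$

**Theorem 2 (Exact cost).** *Let $k_1,\dots,k_n>0$. Suppose that $A$ recovers every $x\in B$ with error at most $1/k_i$ in entry $i$, for each $i$. Then for every $p\in[-2,1]$,*
$$\sum_{j=1}^mf_p(L_j)\ \ge\ \sum_{i=1}^nf_p(k_i). \tag{4}$$
*For integer $k_i$, PCM with $k_i$ levels in entry $i$ attains equality.*

*Proof.* The inclusion $EB\subset\Omega$ says that $(E^2)_{ii}=\|Ee_i\|^2\le k_i^{-2}$. Let $\psi(s)=f_p(s^{-1/2})$. Its derivative is $-\frac12s^{-1-p/2}$. Hence $\psi$ is strictly decreasing, convex for $p\ge-2$, and strictly convex for $p>-2$. Proposition 1 and (3) give
$$\operatorname{cost}_p(A)\ge\operatorname{tr}\psi(E^2)\ge\sum_i\psi\big((E^2)_{ii}\big)\ge\sum_i\psi(k_i^{-2})=\sum_if_p(k_i). \tag{5}$$
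PCM has $L_i=k_i$ and meets the error bound with midpoint decoding. ∎

**Remark.** At $p=-2$ and $k_i=k$, the bound reads $\sum_j(1-L_j^{-2})\ge n(1-k^{-2})$, which refines Stechkin's bound. So one inequality governs measurements, bits and comparators.

The range of $p$ cannot be enlarged. For $p>1$ and $k\ge3$, splitting PCM into 1-bit measurements violates (4). For $p<-2$ and $n\ge2$, take $n-1$ very finely quantized measurements spanning $(1,\dots,1)^\perp$. They allow any $k<\sqrt n$ at cost less than $(n-1)/|p|$, which violates (4) for $k$ near $\sqrt n$.

### B. Uniqueness

**Theorem 3 (Uniqueness of PCM).** *Let the $k_i$ in Theorem 2 be integers, and suppose that equality holds in (4) for some $p\in(-2,1]$. Then the comparators of $A$ are exactly the hyperplanes*
$$\{x:x_i=1-2r/k_i\},\qquad 1\le i\le n,\quad 1\le r\le k_i-1 .$$

*Proof.* Equality in (5) forces $I+M=\operatorname{diag}(k_1,\dots,k_n)$. Hence $N=\operatorname{tr}M=\sum_i(k_i-1)$, and it suffices to show that each listed hyperplane occurs.

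Fix $i$ with $k:=k_i\ge2$. Use the notation of Section II with $h=e_i/k$ and $\zeta=0$. Then
$$u=e_i/\sqrt k,\qquad Mu=(k-1)u,\qquad \|(I+M)h\|=1,\qquad (S\xi)_i=\langle u,\xi\rangle .$$
Write $B'=S^{-1}B$. Call $\xi,\xi'$ *unseparated* if $c_t(\xi)c_t(\xi')\ge0$ for all $t$.

*Step 1. Every unseparated pair in $B'$ satisfies*
$$\langle u,\xi-\xi'\rangle\le2/k=2\|u\|^2. \tag{6}$$
Assume $\xi\ne\xi'$, and move both points slightly toward their midpoint. They are now interior to $B'$, and each comparator either contains both or has both strictly on one side. After a small generic translation they have the same code, so the recovery guarantee gives (6) for the perturbed pair. Let the perturbations tend to zero.

*Step 2. A constant sign vector maximizes $\Psi_0$.* Let $s>0$, and let $\sigma$ be a maximizer for the displacement $(1+s)h$. By Lemma 2, the points $(1+s)(v_\sigma\pm u)$ are unseparated. By (6), one of them lies outside $B'$. For small $s$, Lemma 3 shows that this is possible only if $\sigma$ is constant. Letting $s\to0$ proves the claim.

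Reflecting the encoder through the origin replaces $\Psi_0(\sigma)$ by $\Psi_0(-\sigma)$ and preserves the listed family of hyperplanes. So we may assume that the all-plus vector is a maximizer.

*Step 3. Induction along the axis.* Suppose that for some $0\le r\le k-2$ there is a maximizer $\sigma$ with exactly $r$ minus signs, located at comparators
$$x_i=1-2/k,\ \dots,\ x_i=1-2r/k .$$
Step 2 provides this for $r=0$. Each of these $r$ comparators has $w_tb_t=u$. Hence
$$v_\sigma=Mu-2ru=(k-1-2r)u,\qquad S(v_\sigma-u)=\big(1-2(r+1)/k\big)e_i .$$

The point $v_\sigma-u$ is interior to $B'$. It must lie on a transversal comparator $t$, since otherwise the pair $v_\sigma+u$, $v_\sigma-(1+s)u$ would contradict (6) for small $s>0$. Thus $c_t(v_\sigma)=w_t$. By Lemma 2, $\sigma_t=1$, and flipping this sign gives another maximizer $\sigma'$.

Put
$$q=v_{\sigma'}+u=v_\sigma+u-2w_tb_t .$$
By Lemmas 2 and 3, the points $q$ and $q-2u$ are an unseparated pair in $B'$, and $q$ is interior to $B'$. We have $c_t(q)=0$. No other transversal comparator $t'$ contains $q$:

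- If $\sigma'_{t'}=1$, then $c_{t'}(q)\ge2w_{t'}>0$.
- Otherwise $t'$ is one of the $r$ earlier comparators. Then $b_{t'}=e_i$, and $c_{t'}(q)=c_{t'}(v_\sigma+u)-2w_t\langle b_t,e_i\rangle<0$.

Let $d=u-w_tb_t$, the component of $u$ orthogonal to $b_t$. We claim that $q+sd$ and $q-2u$ are unseparated for small $s>0$. The first point stays on comparator $t$, and keeps its side of every other transversal comparator. A non-transversal comparator takes equal values at $q$ and $q-2u$. So it either contains $q-2u$, or keeps both points on one side. This proves the claim.

Now (6) gives $\|d\|^2=\langle u,d\rangle\le0$. Therefore $b_t=e_i$, and comparator $t$ is the hyperplane $x_i=1-2(r+1)/k$. The vector $\sigma'$ satisfies the induction hypothesis for $r+1$. ∎

### C. Amount of measurements

The volume estimate in Theorem 1 extends the lower bound to randomized encoders that rarely fail.

**Corollary 1 (Failure probability).** *Let an encoder and its decoder be drawn at random, with $\operatorname{cost}_p\le c$ always, for some $p\in[-2,1]$. Suppose that each fixed $x\in B$ is recovered within $1/k$ in $\ell_\infty$ with probability at least $1-\eta$, where $\eta<1/2$. Then*
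$$c\ge nf_p(\theta k),\qquad\theta=1-(2\eta)^{1/n}.$$

*Proof.* By Fubini's theorem, some draw fails on a set of volume at most $\eta\operatorname{vol}B$. Fix this draw. If $\|(I+M)h\|<\theta$, the set in Theorem 1 has volume greater than $2\eta\operatorname{vol}B$. It therefore contains an $x$ for which both $x\pm h$ are recovered successfully, and so $\|h\|_\infty\le1/k$. Now (5) applies with $k_i=\theta k$. ∎

For example, allowing failure probability $2^{-n-1}$ saves at most one bit per entry.

For upper bounds we use two results from [18]. First, a class of Vapnik–Chervonenkis dimension $v$ has a set of $O(v\epsilon^{-1}\log(2/\epsilon))$ points meeting every member of probability at least $\epsilon$. Second, intersections of eight half-spaces in $\mathbb R^d$ have Vapnik–Chervonenkis dimension $O(d)$. Together they give the following.

**Lemma 4 (Hitting set).** *For each $d$ there is a set $G_d\subset\mathbb R^d$ of at most $Cd$ points that meets every intersection of at most eight closed half-spaces whose standard Gaussian measure is at least $10^{-3}$.*

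**Corollary 2 (Sign measurements).** *Let $n\ge2$ and $k\ge1$ be integers. Let $m^*$ be the least number of rows of a matrix $\Phi$ such that $\operatorname{sign}(\Phi x)$ determines every unit vector $x$ within $1/k$ in $\ell_\infty$. Then*
$$(n-1)\Big(\frac{k}{2\sqrt2}-1\Big)\le m^*\le Cnk .$$

*Proof.* For $z$ in the unit ball of $\mathbb R^{n-1}$, let $x=(z,1)/\sqrt{1+\|z\|^2}$. As a function of $z$, each sign measurement is either constant or a comparator. For two such points,
$$x_n(z_i-z_i')=(x_i-x_i')+z_i'(x_n'-x_n),\qquad x_n\ge1/\sqrt2 .$$
Equal codes give $\|x-x'\|_\infty\le2/k$, and hence $\|z-z'\|_\infty\le4\sqrt2/k$. Taking the midpoint of each coordinate range recovers $z$ within $2\sqrt2/k$. The lower bound follows from Theorem 2.

For the upper bound, let $r=16k$. For each $(g,g')\in G_{2n}$, use the rows $g\cos(\pi s/r)+g'\sin(\pi s/r)$ with $0\le s<r$. Write two unit vectors as $x$ and $x'=x\cos\alpha+v\sin\alpha$, where $v\perp x$ is a unit vector and $0\le\alpha\le\pi$. The conditions
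$$\langle g,x\rangle,\ \langle g',v\rangle\in[1,2],\qquad|\langle g,v\rangle|,\ |\langle g',x\rangle|\le\tfrac12$$
have Gaussian measure greater than $0.002$, so some pair in $G_{2n}$ satisfies them.

On the span of $x$ and $v$, the map $y\mapsto(\langle g,y\rangle,\langle g',y\rangle)$ then has singular values in $[1/2,5/2]$. So the images of $x$ and $x'$ make an angle of at least $\alpha/5$. Equal signs force $\alpha/5\le\pi/r$, whence $\|x-x'\|\le1/k$. Any consistent unit vector is therefore a valid reconstruction. ∎

## IV. Dequantizer

We now measure the error in an arbitrary norm, so that the tolerance is a general symmetric convex body $\Omega$. A linear change of variables then also covers every ellipsoidal class of signals.

Let $\mathsf C_p(\Omega)$ be the least value of $\operatorname{cost}_p$ among encoders that recover within $\Omega$. Define the convex programs
$$\mathsf T_1(\Omega)=\min_E\operatorname{tr}(E^{-1}-I),\qquad \mathsf T_0(\Omega)=\min_E\log\det E^{-1},$$
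both over symmetric $E$ with $0\prec E\preceq I$ and $EB\subset\Omega$.

### A. Logarithmic quantizer

**Lemma 5 (Relative accuracy).** *For $0<\epsilon,\rho\le1$ there is a quantizer $Q_{\epsilon,\rho}$ with at most $8\epsilon^{-1}\log(3/\rho)$ levels and the following property. If $|s|\le2$ and $Q_{\epsilon,\rho}(s)=Q_{\epsilon,\rho}(s')$, then $|s-s'|\le\epsilon(|s|+\rho)$.*

*Proof.* Use the classical companding thresholds $\pm s_t$, where $s_t=\rho((1+\epsilon)^t-1)$. Let $t$ run from $0$ to the first index $T$ with $s_T>2$. Then $s_{t+1}-s_t=\epsilon(s_t+\rho)$, which gives the accuracy. There are $2T+2$ levels, and $T\le1+2\epsilon^{-1}\log(3/\rho)$. ∎

### B. Error bound in every norm

**Theorem 4 (All norms).** *For every symmetric convex body $\Omega\subset\mathbb R^n$,*
$$\mathsf T_0(\Omega)\le\mathsf C_0(\Omega)\le\min\Big\{\mathsf T_0(\Omega)+n\log\big(16\log(3\sqrt n)\big),\ \ C\,\mathsf T_0(\Omega/2)\Big\},$$
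$$\mathsf T_1(\Omega)\le\mathsf C_1(\Omega)\le C\log\log(16n)\cdot\mathsf T_1(\Omega/2).$$
*The factor $\log\log(16n)$ can be omitted if $\mathsf T_1(\Omega/2)$ is attained at a multiple of $I$.*

*Proof.* Proposition 1 gives both lower bounds.

*The additive bound.* Let $E$ attain $\mathsf T_0(\Omega)$. Work in an eigenbasis of $E^{-1}$, with eigenvalues $\kappa_i\ge1$. Quantize coordinate $i$ by Lemma 5 with $\epsilon=1/(2\kappa_i)$ and $\rho=n^{-1/2}$. If $x\in B$ and $x'$ has the same code, then
$$\|E^{-1}(x-x')\|\le\tfrac12(\|x\|+1)\le1 .$$
So $x-x'\in\Omega$. Coordinate $i$ uses at most $16\kappa_i\log(3\sqrt n)$ levels, which gives the bound.

*A block encoder.* Let $E$ be feasible for $\Omega/2$. Let $V_0$ be the span of the eigenvectors of $E^{-1}$ with eigenvalue at most $3/2$. For $l\ge1$, put $\lambda_l=3\cdot2^{l-1}$, and let $V_l$ correspond to the eigenvalues in $(\lambda_l/2,\lambda_l]$. Write $d_l=\dim V_l$, and write $x_l$ for the component of $x$ in $V_l$.

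Choose numbers $\rho_l>0$ with $\sum_l\rho_l^2\le1$. For each $l\ge1$, place a copy of $G_{d_l}$ in $V_l$ and measure $x$ against its nonzero vectors. Quantize these measurements by Lemma 5 with $\epsilon=1/(3\lambda_l)$ and $\rho=\rho_l$. Block $l$ then has at most $Cd_l$ measurements, each with at most $24\lambda_l\log(3/\rho_l)$ levels. Nothing is measured in $V_0$. As in [19], some measurements may saturate without harm.

The dequantizer returns any $x'\perp V_0$ with the observed code. Put $h=x-x'$. For $l\ge1$ with $h_l\ne0$, the conditions
$$\langle g,h_l\rangle\ge\|h_l\|,\qquad|\langle g,x_l\rangle|\le2\|x_l\|$$
have Gaussian measure at least $0.158-0.046$. So one of the measurement vectors satisfies them, and Lemma 5 gives
$$\lambda_l\|h_l\|\le\tfrac13\big(2\|x_l\|+\rho_l\big).$$
Hence $\sum_{l\ge1}\lambda_l^2\|h_l\|^2\le1$, and $\|E^{-1}h\|^2\le9/4+1<4$. Thus $h\in2EB\subset\Omega$.

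*Counting bits.* Let $E$ attain $\mathsf T_0(\Omega/2)$, and take $\rho_l=1/(2l)$. The rate is at most $C\sum_ll\,d_l$. Every eigenvalue in block $l$ is at least $(3/2)^l$, so the rate is at most $C\,\mathsf T_0(\Omega/2)$.

*Counting comparators.* Let $E$ attain $\mathsf T:=\mathsf T_1(\Omega/2)$. If $V_0=\mathbb R^n$, no comparator is used. Otherwise let $l^*$ be the last nonempty block, and take $\rho_l=1/(2+2(l^*-l))$ for $1\le l\le l^*$. The number of comparators is at most
$$C\sum_{l=1}^{l^*}d_l\lambda_l\log\big(6+6(l^*-l)\big).$$
Each eigenvalue $\kappa$ in block $l$ has $\lambda_l\le6(\kappa-1)$, so $\sum_ld_l\lambda_l\le6\mathsf T$.

Put $\Lambda=\log(6+6\log_2n)$. The terms with $l^*-l\le\log_2n$ sum to at most $6\Lambda\mathsf T$. The function $2^{-t}\log(6+6t)$ decreases for $t\ge0$, and $\sum_ld_l\le n$. So the remaining terms sum to at most $\lambda_{l^*}\Lambda\le6\Lambda\mathsf T$. If $E$ is a multiple of $I$, only the term $l=l^*$ is present and $\Lambda$ is not needed. ∎

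## V. Case Study

Both programs are convex and invariant under the orthogonal symmetries of $\Omega$. By averaging, an optimal $E$ can be chosen to commute with these symmetries. This often gives the answer in closed form.

### A. Entrywise error vs. Euclidean error

Suppose that the orthogonal symmetries of $\Omega$ act irreducibly, and that $\Omega$ has inradius $r\le1/2$. Then $E=rI$ is optimal, and Theorem 4 gives
$$n(1/r-1)\le\mathsf C_1(\Omega)\le Cn/r .$$
Hence error $1/k$ in $\ell_q$ costs $\Theta(nk)$ comparators for every $2\le q\le\infty$ and $k\ge2$. Asking only for entrywise accuracy saves at most a constant factor. Likewise, recovering all $d\times d$ matrices of Frobenius norm at most one within $1/k$ in spectral norm costs $\Theta(d^2k)$ comparators.

### B. Filtered signals

Let $H$ be an invertible real circulant filter whose eigenvalues have moduli $s_1,\dots,s_n$. Suppose that every entry of $Hx$ is wanted within $\epsilon$, so that $\Omega=\{h:\|Hh\|_\infty\le\epsilon\}$.

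We may take $E$ circulant, with eigenvalues $\gamma_\omega$. The condition $EB\subset\Omega$ becomes $\frac1n\sum_\omega s_\omega^2\gamma_\omega^2\le\epsilon^2$. By Hölder's inequality, $\sum_\omega1/\gamma_\omega$ is smallest when $\gamma_\omega$ is proportional to $s_\omega^{-2/3}$. For $\epsilon$ small enough that all these $\gamma_\omega$ are at most one,
$$\mathsf T_1(\Omega)=\frac n\epsilon\Big(\frac1n\sum_\omega s_\omega^{2/3}\Big)^{3/2}-n .$$
So the number of comparators is governed by the power mean of order $2/3$ of the frequency response.

### C. Scalar vs. vector quantization

An unrestricted encoder needs rate $\mathsf H(\Omega)$, the logarithm of the least number of translates of $\Omega$ that cover $B$. The usual volume estimates give
$$0\le\mathsf H(\Omega)-\log\frac{\operatorname{vol}B}{\operatorname{vol}(\Omega\cap B)}\le n\log3 .$$
On the other hand, $\mathsf T_0(\Omega)=\log(\operatorname{vol}B/\operatorname{vol}J)$, where $J$ is the ellipsoid of largest volume in $\Omega\cap B$. Let $\operatorname{vr}=(\operatorname{vol}(\Omega\cap B)/\operatorname{vol}J)^{1/n}$ be the volume ratio. Theorem 4 yields
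$$\log\operatorname{vr}-\log3\ \le\ \frac{\mathsf C_0(\Omega)-\mathsf H(\Omega)}{n}\ \le\ \log\operatorname{vr}+\log\big(16\log(3\sqrt n)\big).$$
Thus the rate lost per entry by using linear measurements and scalar quantizers is the logarithm of the volume ratio, up to an additive $O(\log\log n)$.

## VI. Conclusion

For uniform entrywise recovery, the Euclidean ball costs exactly as much as the cube that contains it, and PCM is the unique optimal choice of thresholds. The savings of HCS on dense signals therefore depend on allowing some signals to fail. For other norms, the cost is governed by an ellipsoid inscribed in the tolerance body.

The results concern non-adaptive encoders whose quantizer cells are intervals. They do not cover feedback or the non-monotone quantizers of [20].

Two questions remain. We do not know whether the factor $\log\log n$ in the comparator bound of Theorem 4 is necessary. Also, Corollary 1 is informative only for very small failure probabilities, and we have not determined the optimal cost for the intermediate ones.
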